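\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\vw{\mathbf{w}}
\def\vx{\mathbf{x}}
\def\ve{\mathbf{e}}
\def\vu{\mathbf{u}}
\def\vz{\mathbf{z}}
\def\vn{\mathbf{n}}
\def\vs{\mathbf{s}}
\def\vm{\mathbf{m}}
\def\dd{\mathrm{d}}
\def\trans{^\intercal}
\def\ee#1{\mathbb{E}\left[#1\right]}

\title{Short Proofs of the Population Gradient Formula and of Symmetry-Breaking Convergence in Two-layered ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the training of a two-layered ReLU student against a teacher of the same architecture, with spherical Gaussian input. \citet{tian} gave an analytical formula for the population gradient. He used it to prove a symmetry-breaking theorem: for an orthonormal teacher of any width, identical student nodes stall at a saddle point, while an arbitrarily small symmetric splitting makes them converge to the teacher. We give simpler, self-contained proofs of both results at full strength. The formula is read off from the three sides of a circular sector. The convergence theorem, originally proved with seven lemmas and the Poincar\'e--Bendixson theorem, follows from one explicit quantity that satisfies a logistic differential inequality. This also yields an exponential convergence rate, which the original argument does not provide.
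\end{abstract}

\section{Introduction}
How gradient descent makes nearly identical hidden nodes learn different features is a basic question in the theory of neural networks. A standard model for it is the two-layered network
\begin{equation}
g(\vx;\vw)=\sum_{j=1}^K\sigma(\vw_j\trans\vx),\qquad \sigma(z)=\max(z,0), \label{eq:net}
\end{equation}
trained with $l_2$ loss on the outputs of a teacher $g(\vx;\vw^*)$. The analysis of this model by \citet{tian} starts from a formula for the population gradient (his Theorem 1) and culminates in a convergence theorem for arbitrary $K$ (his Theorem 7). We reprove both from scratch.

For the formula, we apply the divergence theorem to a linear function on a circular sector. One term of the formula is the area of the sector, and the other comes from one of its straight sides. No trigonometric or Gaussian integral has to be evaluated.

For convergence, where most of the original work lies, each student node has coordinate $x$ along its own teacher node and $y$ along the others. We show that
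\[
V=\frac{x-y}{\max\{1,\;x+(K-1)y\}}
\]
increases to $1$ at least as fast as a logistic curve. This one fact keeps the trajectory away from the saddle point and from the singular origin, identifies the limit, and gives a rate. We need no classification of critical points and no theorem on limit sets.

\section{Related Works}
For the formula, \citet{tian} integrates the second-moment matrix over a wedge in polar coordinates, and then treats two orientations of the wedge. Another route, taken by \citet{bg}, is to differentiate the arc-cosine kernel of \citet{cho}, which itself has to be computed first. \citet{tsuchida} obtain that kernel from a differential equation, for rotationally invariant distributions. Gaussian integration by parts \citep{stein} is also a standard way to compute ReLU population gradients; see, e.g., \citet{mousavi}. It is the closest relative of our argument. The difference is that we integrate by parts on a bounded sector with no weight, so we neither differentiate a discontinuous gate nor compute a conditional Gaussian moment. The earlier derivations are already fairly short, and our larger saving is in the convergence theorem.

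For convergence, the specialization of student nodes to an orthonormal teacher was studied for the erf activation by \citet{saad}. For ReLU, \citet{safran} show that spurious local minima exist when $6\le K\le20$, so some restriction on the initialization is necessary. \citet{arjevani} study critical points in symmetric subspaces, including the plane used here. For $K=2$ and unit teacher vectors at an angle of at most $\pi/2$, \citet{li} classify the critical points with nonzero weights and analyze the flow from small initialization. For general $K$, the only proof of the symmetry-breaking theorem that we know is the original one.

That proof establishes an invariant triangle, reparametrizes it, shows that it contains a single critical point, and applies the Poincar\'e--Bendixson theorem. We take from it the reduction to two variables, the check of two edges of the triangle (Lemma~\ref{lem:edges}), and the angle comparison in Eqn.~\ref{eq:angles}. The threshold $x+(K-1)y=1$, and a grouping of terms similar to Eqn.~\ref{eq:three}, also occur there, in other coordinates, as tools for excluding critical points. What we add is the quantity $V$ with its differential inequality, and the bound in Eqn.~\ref{eq:norm}, which reduces the hardest estimate to $\theta\le\tan\theta$. Everything we borrow is proved again below.

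\section{Problem Definition}
The rows $\vx_1\trans,\dots,\vx_N\trans$ of the $N$-by-$d$ data matrix $X$ each have law $\mathcal N(0,I)$. They need not be independent. The loss is $J(\vw)=\frac12\|g(X;\vw^*)-g(X;\vw)\|^2$. As in \citet{tian}, convergence refers to the population gradient flow
\begin{equation}
\dd\vw_j/\dd t=-\ee{\nabla_{\vw_j}J},\qquad j=1,\dots,K. \label{eq:flow}
\end{equation}
We work where all $\vw_j\ne0$. At such a point $J$ is almost surely differentiable, and $\nabla\ee{J}=\ee{\nabla J}$ by dominated convergence.

\section{The Analytical Formula}
\textbf{Population gating.} Let $D(\vw)=\mathrm{diag}(X\vw>0)$ and $F(\ve,\vw)=X\trans D(\ve)D(\vw)X\vw$. With $\ve_j=\vw_j/\|\vw_j\|$, the chain rule gives
\begin{equation}
\ee{\nabla_{\vw_j}J}=\sum_{k=1}^K\ee{F(\ve_j,\vw_k)}-\sum_{k=1}^K\ee{F(\ve_j,\vw_k^*)}. \label{eq:grad}
\end{equation}

\begin{theorem}[\citealp{tian}, Theorem 1]\label{thm:formula}
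Let $\ve$ be a unit vector, let $\vw\neq0$, and let $\theta\in[0,\pi]$ be the angle between them. Then
\begin{equation}
\ee{F(\ve,\vw)}=\frac{N}{2\pi}\left[(\pi-\theta)\vw+\|\vw\|\sin\theta\,\ve\right]. \label{eq:f}
\end{equation}
\end{theorem}

All proofs are in the Supplementary Materials below. The intuition here is Archimedes' principle. In the plane of $\ve$ and $\vw$, both gates are open on a sector of the unit disk. Regard $\vw\trans\vz$ as a pressure. Up to sign, the total force on the boundary is the area times $\vw$. The force on the arc is a multiple of the expectation we want, one straight side feels no pressure, and the other gives the term along $\ve$.

\textbf{Extension to other distributions.} The proof uses only that the input law is invariant under orthogonal maps and has identity covariance. So Eqn.~\ref{eq:f} holds for every such law, in agreement with the kernel computed by \citet{tsuchida}.

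\section{Convergence Analysis}
Let $K\ge2$ and let $\vw_1^*,\dots,\vw_K^*\in\mathbb R^d$ be orthonormal. Consider students of the form
\begin{equation}
\vw_j=x\,\vw_j^*+y\sum_{k\ne j}\vw_k^*,\qquad j=1,\dots,K. \label{eq:ansatz}
\end{equation}
The teacher is $(x,y)=(1,0)$, and the student nodes coincide when $x=y$.

\begin{theorem}[\citealp{tian}, Theorem 7, with a rate added]\label{thm:ssb}
Start the flow in Eqn.~\ref{eq:flow} from Eqn.~\ref{eq:ansatz} with $(x,y)=(x^0,y^0)$. In both cases below, the solution exists and keeps this form for all $t\ge0$.
\begin{enumerate}
\item[(1)] If $(x^0,y^0)\in\Omega=\{0\le y<x\le1\}$, then the trajectory stays in $\Omega$ and $\vw_j\to\vw_j^*$ for all $j$. More precisely,
\begin{equation}
|1-x(t)|+|y(t)|\le\frac{K}{x^0-y^0}\exp\left(-\frac{Nt}{2\pi\sqrt K}\right). \label{eq:rate}
\end{equation}
\item[(2)] If $x^0=y^0\in(0,1]$, then the trajectory converges to the point
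\[
x=y=x_*=\frac1{\pi K}\left(\sqrt{K-1}-\arccos\frac1{\sqrt K}+\pi\right),
\]
which is a saddle point of $\ee{J}$.
\end{enumerate}
\end{theorem}

The idea is to follow the two eigenvalues of the student's weight matrix in the teacher basis. The first, $a=x-y$, measures how far apart the nodes are. The second, $b=x+(K-1)y$, measures the size of their sum. Both equal $1$ at the teacher. When $b\le1$ the gap $a$ grows, and when $b\ge1$ the relative gap $a/b$ grows. The two quantities agree at $b=1$ and obey the same differential inequality, so they combine into the single increasing function $V=\min\{a,a/b\}$.

\textbf{Symmetry breaking.} The teacher nodes can be labeled in any order. So every permutation of the teacher is the limit of trajectories that start arbitrarily close to any given initialization in case (2). By Eqn.~\ref{eq:rate}, the time needed to reach a fixed accuracy is at most logarithmic in the inverse size of the splitting.

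\section{Conclusion and Future Work}
The population gradient formula follows from the divergence theorem on a sector, and symmetry-breaking convergence follows from one logistic inequality. We have not tried to optimize the dependence on $K$ in Eqn.~\ref{eq:rate}. Like the original theorem, our result requires an exactly symmetric initialization. It would be interesting to find a matrix version of $V$ that handles the noisy initializations in Conjecture 2 of \citet{tian}.

\begin{thebibliography}{10}
\bibitem[Arjevani \& Field(2021)]{arjevani}
Arjevani, Y. and Field, M. Symmetry \& critical points for a model shallow neural network. \emph{Physica D}, 2021. arXiv:2003.10576.

\bibitem[Brutzkus \& Globerson(2017)]{bg}
Brutzkus, A. and Globerson, A. Globally optimal gradient descent for a ConvNet with Gaussian inputs. In \emph{ICML}, 2017.

\bibitem[Cho \& Saul(2009)]{cho}
Cho, Y. and Saul, L.~K. Kernel methods for deep learning. In \emph{NIPS}, 2009.

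\bibitem[Li et~al.(2026)]{li}
Li, B., Li, M., Wu, D., and Wang, T. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.

\bibitem[Mousavi-Hosseini et~al.(2023)]{mousavi}
Mousavi-Hosseini, A., Wu, D., Suzuki, T., and Erdogdu, M.~A. Gradient-based feature learning under structured data. arXiv:2309.03843, 2023.

\bibitem[Saad \& Solla(1996)]{saad}
Saad, D. and Solla, S.~A. Dynamics of on-line gradient descent learning for multilayer neural networks. In \emph{NIPS}, pp.~302--308, 1996.

\bibitem[Safran \& Shamir(2018)]{safran}
Safran, I. and Shamir, O. Spurious local minima are common in two-layer ReLU neural networks. In \emph{ICML}, 2018. arXiv:1712.08968.

\bibitem[Stein(1981)]{stein}
Stein, C.~M. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9:1135--1151, 1981.

\bibitem[Tian(2017)]{tian}
Tian, Y. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. In \emph{ICML}, PMLR 70:3404--3413, 2017. arXiv:1703.00560.

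\bibitem[Tsuchida et~al.(2018)]{tsuchida}
Tsuchida, R., Roosta-Khorasani, F., and Gallagher, M. Invariance of weight distributions in rectified MLPs. In \emph{ICML}, 2018. arXiv:1711.09090.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{The Analytical Formula}
\begin{proof}[Proof of Thm.~\ref{thm:formula}]
By linearity, $\ee{F(\ve,\vw)}=N\vm$, where
\[
\vm=\ee{(\vw\trans\vx)\,\vx\;\mathbf 1\{\ve\trans\vx>0,\ \vw\trans\vx>0\}}.
\]
If $\theta=\pi$ then $\vm=0$. If $\theta=0$ then $\vm=\vw/2$, by the symmetry $\vx\mapsto-\vx$. Otherwise $\ve$ and $\vw$ span a plane, and by reflection in that plane the orthogonal component of $\vx$ contributes nothing. The component in the plane is $\rho\vu$, where $\vu$ is uniform on the unit circle and independent of $\rho\ge0$, and $\ee{\rho^2}=2$.

Let $S$ be the sector of the unit disk on which $\ve\trans\vz>0$ and $\vw\trans\vz>0$. Its angle is $\pi-\theta$. With $\vn$ the outward normal, the divergence theorem gives
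\[
\int_{\partial S}(\vw\trans\vz)\,\vn\,\dd\ell=\int_S\nabla(\vw\trans\vz)\,\dd\vz=\frac{\pi-\theta}{2}\,\vw .
\]
On the arc $\vn=\vz$, so the arc contributes $2\pi\vm/\ee{\rho^2}=\pi\vm$. On the side perpendicular to $\vw$, the integrand vanishes. On the side perpendicular to $\ve$, we have $\vn=-\ve$ and $\vw\trans\vz$ grows linearly from $0$ to $\|\vw\|\sin\theta$. Hence $\pi\vm-\frac12\|\vw\|\sin\theta\,\ve=\frac12(\pi-\theta)\vw$.
\end{proof}

\section{Convergence Analysis}
\textbf{The 2D dynamics.} A dot denotes the derivative in the rescaled time $\tau=Nt/2\pi$. For weights as in Eqn.~\ref{eq:ansatz} with $(x,y)\ne(0,0)$, put
\[
a=x-y,\qquad b=x+(K-1)y,\qquad r=\|\vw_j\|=\sqrt{x^2+(K-1)y^2}.
\]
For $k\ne j$, the angles $\theta=\angle(\vw_j,\vw_j^*)$, $\psi=\angle(\vw_j,\vw_k^*)$ and $\phi=\angle(\vw_j,\vw_k)$ satisfy
\[
\cos\theta=x/r,\qquad \cos\psi=y/r,\qquad \cos\phi=1-a^2/r^2,
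\]
the last because $\|\vw_j-\vw_k\|^2=2a^2$. Let $\vs=\sum_k\vw_k^*$, so that $\sum_k\vw_k=b\vs$. Substituting Eqn.~\ref{eq:f} into Eqn.~\ref{eq:grad} gives
\begin{equation}
\dot\vw_j=\delta\,\vw_j^*+\mu\,\vw_j-c\,\vs, \label{eq:field}
\end{equation}
where
\[
\delta=\psi-\theta,\qquad
\mu=\frac{\sin\theta+(K-1)\sin\psi}{r}-\phi-(K-1)\sin\phi,\qquad
c=(\pi-\phi)b-(\pi-\psi).
\]
The angle between two nonzero vectors is a locally Lipschitz function of them, so Eqn.~\ref{eq:flow} has unique local solutions. By Eqn.~\ref{eq:field} the field is tangent to the plane of Eqn.~\ref{eq:ansatz}. Solutions therefore stay in this plane, where
\begin{equation}
\dot x=\delta+\mu x-c,\qquad \dot y=\mu y-c,\qquad \dot a=\delta+\mu a,\qquad \dot b=\delta+\mu b-Kc. \label{eq:2d}
\end{equation}

\begin{lemma}[Logistic growth]\label{lem:V}
In $\Omega$, the function $V=\min\{a,a/b\}$ takes values in $(0,1]$, and its right derivative along the flow satisfies $\dot V\ge V(1-V)/r$.
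\end{lemma}
\begin{proof}
The first claim holds because $0<a\le b$. In the teacher basis, the coordinates of each $\vw_j$ lie in $[y,x]$, are nonnegative, and sum to $b$. Hence $r^2=\vw_1\trans\vw_1\le xb$, that is,
\begin{equation}
r\le b\cos\theta. \label{eq:norm}
\end{equation}
Likewise $r^2\cos\phi=\vw_1\trans\vw_2\ge yb\ge yr=r^2\cos\psi\ge0$, that is,
\begin{equation}
\phi\le\psi\le\pi/2. \label{eq:angles}
\end{equation}

\textbf{Case 1: $b\ge1$.} Here $c\ge0$ by Eqn.~\ref{eq:angles}, so
\[
\frac{\dd}{\dd\tau}\log\frac ab=\frac\delta a-\frac\delta b+\frac{Kc}{b}\ge\frac\delta a\left(1-\frac ab\right).
\]

\textbf{Case 2: $b\le1$.} Here $r\le\cos\theta\le1$ by Eqn.~\ref{eq:norm}, so $(\sin\theta)/r\ge\tan\theta\ge\theta$. Together with Eqn.~\ref{eq:angles}, this shows that all three terms of
\begin{equation}
\mu+\delta=(\psi-\phi)+\left(\frac{\sin\theta}{r}-\theta\right)+(K-1)\left(\frac{\sin\psi}{r}-\sin\phi\right) \label{eq:three}
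\end{equation}
are nonnegative. Hence
\[
\frac{\dd}{\dd\tau}\log a=\frac\delta a+\mu\ge\frac\delta a\,(1-a).
\]

The right derivative of a minimum of two $C^1$ functions is the derivative of one that attains the minimum. So $\dot V/V\ge(\delta/a)(1-V)$ throughout $\Omega$, including at $b=1$. Finally, $\delta=\psi-\theta\ge\cos\theta-\cos\psi=a/r$, since cosine is decreasing and $1$-Lipschitz on $[0,\pi]$.
\end{proof}

\begin{lemma}[Two edges]\label{lem:edges}
If $y=0$ and $0<x<1$, then $\dot y>0$. If $x=1$ and $0<y<1$, then $\dot x<0$.
\end{lemma}
\begin{proof}
On the first edge $\phi=\psi=\pi/2$, so $\dot y=\frac\pi2(1-x)$. On the second edge $r>1$, and
\[
\dot x=\left(\frac{\sin\theta}{r}-\theta\right)+(K-1)\left(\frac{\sin\psi}{r}-\sin\phi-(\pi-\phi)y\right).
\]
The first bracket is negative because $\theta>0$. Since $\phi\le\pi/2$, we have $\sin^2\phi\ge1-\cos\phi=a^2/r^2$. Thus $\sin\phi+(\pi-\phi)y\ge(a+y)/r=1/r$, and the second bracket is nonpositive.
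\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ssb}]
\textbf{(1)} The teacher $(1,0)$ is an equilibrium. We may assume that the trajectory starts elsewhere, and then by uniqueness it does not reach $(1,0)$ in finite time. While it lies in $\Omega$, the locally Lipschitz function $V(\tau)$ is nondecreasing by Lemma~\ref{lem:V}, so $x-y\ge V\ge V(0)>0$. It thus stays a fixed distance from the diagonal, and in particular from the origin. By Lemma~\ref{lem:edges} it cannot leave through the other two edges. It therefore remains in a compact subset of $\Omega$ and exists for all time.

Since $r\le\sqrt K$ in $\Omega$, Lemma~\ref{lem:V} says that $U=1/V-1$ satisfies $\dot U\le-U/\sqrt K$. Hence
\[
|1-x|+|y|=1-a\le1-V\le U\le U(0)\,e^{-\tau/\sqrt K}.
\]
As $b\le K$ in $\Omega$, we have $U(0)\le K/(x^0-y^0)$, which gives Eqn.~\ref{eq:rate}.

\textbf{(2)} When $x=y>0$ we have $\phi=\delta=0$, $\theta=\psi=\arccos(1/\sqrt K)$, $b=Kx$ and $\mu=\sqrt{K-1}/x$. Eqn.~\ref{eq:2d} becomes
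\[
\dot x=\dot y=\pi K(x_*-x),\qquad x_*>0.
\]
So the trajectory stays on the positive diagonal and converges to the critical point $(x_*,x_*)$.

The loss strictly decreases along the nonconstant diagonal trajectories, so their limit is not a local maximum. To see that it is not a local minimum, move along the line $\vw_j=x_*\vs+a(\vw_j^*-\vs/K)$, on which $x-y=a$. By Eqn.~\ref{eq:field},
\[
\frac{\dd\,\ee{J}}{\dd a}=-\frac N{2\pi}\sum_{j=1}^K(\delta\vw_j^*+\mu\vw_j-c\vs)\trans\left(\vw_j^*-\frac{\vs}{K}\right)=-\frac{N(K-1)}{2\pi}(\delta+\mu a).
\]
This is negative for small $a>0$, because $\delta\ge0$ and $\mu\to\sqrt{K-1}/x_*>0$ as $a\to0$. Hence $(x_*,x_*)$ is a saddle point.
\end{proof}

\end{document}
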